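# The Logarithmic Gain of Higher-Order Subspace Searches for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarre and Wechs proposed to generate several search directions from one factorization and to combine them by a small linear program. In this article we determine what such a search achieves when the directions are the first $j$ derivatives of the central path of a program with $n$ variables. From a point on the path it always multiplies the duality gap by at most $(j+1)^{-1/\sqrt n}$. For even $n$ and $j<2^{n/2-1}$, an explicit program keeps this factor at or above $(j+1)^{-16/\sqrt n}$.

From a well-centered feasible point, a method of order $j$ reduces the gap by a factor $\varepsilon$ in $O(1+\sqrt n\ln(1/\varepsilon)/\ln(j+1))$ iterations. For even $n$ and $\varepsilon\ge\exp(-4\sqrt n)$ this is optimal among all methods of order $j$, that is, methods whose directions are expressions of degree at most $j$ built from back solves and componentwise products. The lower bound needs no neighborhood of the path and no step length rule. A further example shows that the safeguarded Mehrotra correctors of Jarre and Wechs may gain nothing in the first iteration, however many are computed.

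**AMS subject classification:** 90C05, 90C51.

**Key words.** Linear program, higher-order interior-point method, subspace search, lower bound.

## 1. Introduction

Jarre and Wechs [7] repeat Mehrotra's corrector [9] and search the span of the resulting $j$ directions by a linear subprogram. They observe that a larger span never gives a worse step, and that $n+1$ independent directions solve the original problem. This leaves open how much is gained between $j=1$ and $j=n+1$.

We answer this question, up to constant factors, for the derivatives of the central path. These arise from Mehrotra's recursion when the terms of too high degree are dropped. *The gain is logarithmic in $j$.* Methods of order $j$, defined in Section 2.2, can reduce the gap of a well-centered feasible point by a factor $\varepsilon$ in
$$\Theta\Big(1+\frac{\sqrt n\,\ln(1/\varepsilon)}{\ln (j+1)}\Big)$$
iterations. The upper bound holds for all $\varepsilon\in(0,1)$, and the lower bound for even $n$ and $\varepsilon\ge\exp(-4\sqrt n)$. Thus a polynomial order saves a factor $\ln n$ over the classical bound, and halving the gap in a bounded number of iterations requires the order $\exp(\Omega(\sqrt n))$. We count iterations, not arithmetic operations.

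The bounds known for Taylor methods of order $j$ are $O(n^{(1+1/j)/2}L^{1+1/j})$ [12] and $O(n^{(1+1/j)/2}L)$ [6], where $L$ is the input length. They approach $\sqrt nL$ from above as $j$ grows. We are not aware of an earlier bound for such methods below $\sqrt nL$. Zhao [17] studied changes of the path parameter for power series, and Zhao and Zhu [18] studied the path for complex parameters. Our upper bound combines both ideas with the positivity of Fejér's kernel. Continuing a power series by a conformal map is classical, and its exponential cost in a strip is discussed in [15].

Todd and Ye [14] proved a lower bound of order $n^{1/3}$ for long-step methods with first-order directions. The examples in [1, 4] apply to methods that follow the central path within a neighborhood. A subspace search can jump between distant points, and our lower bound allows this. The example is a chain, in the spirit of the lower bounds for gradient methods [13]. Its special feature is that each further link can be reached only by doubling the degree.

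Jiang, Kyng and Zöcklein [8] recently obtained $O(\ln(n/\varepsilon))$ outer iterations, each of which solves a nonpolynomial equation by a randomized coordinate method. Such a method lies outside our class. Our example shows that derivatives of polynomial order cannot replace its inner iteration.

### 1.1 Notation

If $x$ is a vector, $X$ is the diagonal matrix with diagonal $x$, so that $Xs$ is the componentwise product of $x$ and $s$. The vector of ones is $e$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors hold componentwise. For an integer $j\ge0$ let
$$\ell(j):=\lceil\log_2(j+1)\rceil$$
be the number of binary digits of $j$. One checks that $\ell(j)\le2\ln(j+1)$.

### 1.2 Problem formulation

We consider the pair of linear programs
$$\min\{c^Tx\mid Ax=b,\ x\ge0\},\qquad \max\{b^Ty\mid A^Ty+s=c,\ s\ge0\}\tag{1}$$
with $x\in\mathbb R^n$, $n\ge2$, and $A$ of full row rank. We suppress $y$ and speak of feasible pairs $(x,s)$. Let $W$ be the null space of $A$. Since the differences of two feasible pairs lie in $W$ and $W^\perp$,
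$$(x-x')^T(s-s')=0.\tag{2}$$

Given $x,s>0$ and a residual $r$, a *back solve* returns the unique solution of
$$\Delta x\in W,\qquad\Delta s\in W^\perp,\qquad S\Delta x+X\Delta s=r.\tag{3}$$
It satisfies $(x+\Delta x)^T(s+\Delta s)=x^Ts+e^Tr$.

Let $\mathcal N(\beta)$ be the set of strictly feasible pairs with $\|Xs-\mu e\|\le\beta\mu$, where $\mu=x^Ts/n$. We use two facts from [11], see also [16, Chapter 5].

- **(P)** From $\mathcal N(1/4)$, the step of length $0.4/\sqrt n$ for $r=-Xs$ leads into $\mathcal N(1/2)$.
- **(C)** From $\mathcal N(1/2)$, the full step for $r=\mu e-Xs$ leads into $\mathcal N(1/4)$ and preserves the gap.

## 2. Higher-Order Interior-Point Methods

### 2.1 The linear subprogram

Let $(x,s)$ be strictly feasible. For each $\nu>0$ there is a unique strictly feasible pair with $X(\nu)s(\nu)=\nu Xs$. These pairs form the weighted central path through $(x,s)$. Its Taylor series is
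$$(x(1-t),s(1-t))=(x,s)+\sum_{l\ge1}t^l(\Delta x^{(l)},\Delta s^{(l)}),$$
and the coefficients solve (3) for
$$r^{(1)}=-Xs,\qquad r^{(l)}=-\sum_{k=1}^{l-1}\Delta X^{(k)}\Delta s^{(l-k)}\quad(l\ge2).\tag{4}$$
The sum of the first two directions is Mehrotra's direction without centering.

For $\rho\in\mathbb R^j$ put $\Delta x(\rho)=\sum_l\rho_l\Delta x^{(l)}$, and define $\Delta s(\rho)$ likewise. Since $e^Tr^{(l)}=0$ for $l\ge2$, the step with weights $\rho$ multiplies the gap by $1-\rho_1$. The best step is therefore found from
$$t_j:=\max\{\rho_1\mid x+\Delta x(\rho)\ge0,\ s+\Delta s(\rho)\ge0\}.\tag{5}$$
This is the subprogram (28) of [7], applied to the partial sums of the directions (4).

### 2.2 Methods of order $j$

The lower bound covers much more than (5). For a set $\mathcal S\subset\mathbb R^n$, let $[\mathcal S]$ consist of all $u$ such that $u_i=u_k$ whenever $v_i=v_k$ for all $v\in\mathcal S$. These are the *componentwise functions* of the vectors in $\mathcal S$. The function applied to the components is arbitrary. It may depend on all data, for instance through norms or solutions of subprograms.

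**Definition 1.** *An iteration of order $j\ge1$ starts with a set $\mathcal S$ of known vectors, initially $\mathcal S=\{x^0,s^0\}$. Let $\mathcal D_0=[\mathcal S]$, and let $\mathcal D_0\subset\mathcal D_1\subset\cdots$ be the smallest linear spaces with the following properties.*

*a) If $u\in\mathcal D_d$ and $v\in\mathcal D_{d'}$, then $Uv\in\mathcal D_{d+d'}$.*

*b) If $d\ge1$, $r\in\mathcal D_d$, and $x,s\in\mathcal D_0$ are positive, then the solution of (3) satisfies $\Delta x,\Delta s\in\mathcal D_d$.*

*The iteration replaces $\mathcal S$ by $\mathcal D_j$ and takes any two vectors in $[\mathcal D_j]$ as the next iterate. A method of order $j$ is a sequence of iterations of order at most $j$.*

The number of back solves in an iteration is not limited, and all earlier directions may be reused. The directions (4) lie in $\mathcal D_l$. So do the $l$-th derivatives of any other path whose products $x_is_i$ are prescribed with Taylor coefficients in $\mathcal D_0$. Hence Taylor steps, arc searches, and subspace searches along $j$ derivatives have order $j$, also with separate primal and dual weights.

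Krylov corrections in the spirit of [10] multiply by a trial point and then perform a back solve, so their degree grows linearly. The $k$-th iterate of Mehrotra's recursion $r^+=\mu e-Xs-\Delta X\Delta s$ has degree $2^{k-1}$. Correctors that truncate components, as in [2, 5, 7], are covered by regarding each back solve as an iteration of order one.

## 3. A Step of Logarithmic Length

In this section $(x,s)$ is strictly feasible, $w:=Xs$, and
$$\gamma:=\frac{n\min_iw_i}{e^Tw}\in(0,1],\qquad\theta^*:=2\arctan\sqrt{\gamma/n},\qquad\alpha:=\frac{2\theta^*}{\pi}.$$
Concavity of $\arctan$ on $[0,1]$ gives $\sqrt{\gamma/n}\le\alpha<1$.

### 3.1 Complex path parameters

We need the following auxiliary statement for weighted paths and include its proof.

**Lemma 1.** *The functions $x(\nu)$ and $s(\nu)$ extend holomorphically to $\Sigma=\{\nu\ne0:|\arg\nu|<\theta^*\}$. On $\Sigma$ all their components have positive real part, and*
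$$\sum_i\sin^2\arg x_i(\nu)\le4,\qquad\sum_i\sin^2\arg s_i(\nu)\le4.$$

**Proof:** Denote complexifications by a subscript $\mathbb C$. Let $M$ be the set of triples $(\nu,u,v)$ with
$$\nu\in\Sigma,\quad u\in x+W_{\mathbb C},\quad v\in s+W_{\mathbb C}^\perp,\quad Uv=\nu w,\quad\operatorname{Re}u>0,\quad\operatorname{Re}v>0.$$

1. **Angles.** For such a triple put $\theta=\arg\nu$, and write $\arg u_i=\theta/2+\delta_i$ and $\arg v_i=\theta/2-\delta_i$ with $|\delta_i|<\pi/2$. The vectors $\operatorname{Im}u\in W$ and $\operatorname{Im}v\in W^\perp$ are orthogonal, so
$$0=\sum_iw_i\sin(\tfrac\theta2+\delta_i)\sin(\tfrac\theta2-\delta_i)=\sum_iw_i\big(\sin^2\tfrac\theta2-\sin^2\delta_i\big).$$
With $\kappa=\tan(|\theta|/2)/\tan(\theta^*/2)<1$ this yields
$$\sum_i\sin^2\delta_i\le\frac n\gamma\sin^2\tfrac\theta2=\kappa^2\cos^2\tfrac\theta2<1.\tag{6}$$
Therefore $|\arg u_i|$ and $|\arg v_i|$ are at most $|\theta|/2+\arcsin(\kappa\cos\frac\theta2)<\pi/2$. Moreover, the vector of the sines of $\arg u_i$ has norm at most $1+\sqrt n\sin(\theta^*/2)\le2$. The same holds for $v$.

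2. **Compactness.** As in (2) we have $(u-x)^T(v-s)=0$, that is, $s^Tu+x^Tv=(1+\nu)e^Tw$. Let $\nu$ range over a compact subset of $\Sigma$. Then the real parts of $u$ and $v$ are bounded, and by Step 1 the arguments stay away from $\pm\pi/2$. Thus the moduli are bounded, and $Uv=\nu w$ also bounds them away from zero. The projection $M\to\Sigma$ is therefore proper.

3. **Regularity.** Suppose $Vp+Uq=0$ with $p\in W_{\mathbb C}$ and $q\in W_{\mathbb C}^\perp$. Then $0=\bar p^Tq=-\sum_i(v_i/u_i)|p_i|^2$. By (6), $|\delta_i|+|\delta_k|<\pi/2$ for $i\ne k$. The numbers $v_i/u_i$, whose arguments are $-2\delta_i$, thus lie in a common open half-plane bounded by a line through $0$. Hence $p=q=0$, and the implicit function theorem applies at every point of $M$.

A proper local homeomorphism to the simply connected set $\Sigma$ is a trivial covering. Its sheet through $(1,x,s)$ is holomorphic. For real $\nu$ it is real and positive by (6), so it extends the path. #

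### 3.2 A feasible point of the subprogram

The function $\nu(z)=\big(\frac{1-z}{1+z}\big)^\alpha$ maps the unit disk onto $\Sigma$. By Lemma 1 the real power series
$$\nu(z)=\sum_{k\ge0}\nu_kz^k,\qquad x(\nu(z))=\sum_{k\ge0}x^{[k]}z^k,\qquad s(\nu(z))=\sum_{k\ge0}s^{[k]}z^k$$
converge for $|z|<1$. Substituting $t=1-\nu(z)$ into the Taylor series shows that, for $k\ge1$,
$$(x^{[k]},s^{[k]})=\sum_{l=1}^kc_{kl}\,(\Delta x^{(l)},\Delta s^{(l)}),\tag{7}$$
where $c_{kl}$ is the coefficient of $z^k$ in $(1-\nu(z))^l$. In particular $c_{k1}=-\nu_k$.

**Theorem 1.** *At every strictly feasible pair and for every $j\ge1$,*
$$1-t_j\le(j+1)^{-\alpha}\le(j+1)^{-\sqrt{\gamma/n}}.$$

**Proof:** Let $\lambda_k=1-k/(j+1)$. By (7), the pair $\sum_{k=0}^j\lambda_k(x^{[k]},s^{[k]})$ has the form $(x+\Delta x(\rho),s+\Delta s(\rho))$ with $1-\rho_1=\sum_{k=0}^j\lambda_k\nu_k$.

Fejér's kernel $F(\vartheta)=1+2\sum_{k=1}^j\lambda_k\cos k\vartheta$ is nonnegative. For $0<\varrho<1$, Lemma 1 therefore gives
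$$\sum_{k=0}^j\lambda_k\varrho^kx^{[k]}=\frac1{2\pi}\int_0^{2\pi}F(\vartheta)\operatorname{Re}x\big(\nu(\varrho\exp(\mathrm i\vartheta))\big)\,d\vartheta\ge0,$$
and likewise for $s$. Letting $\varrho\to1$ shows that $\rho$ is feasible for (5).

It remains to estimate $1-\rho_1=f_j/(j+1)$, where $f_k$ are the Taylor coefficients of $f(z)=\nu(z)/(1-z)^2$. From $(1-z^2)f'=(2-2\alpha+2z)f$ we obtain
$$f_{-1}=0,\qquad f_0=1,\qquad f_{k+1}=f_{k-1}+\frac{2(1-\alpha)}{k+1}f_k.$$
The bound $f_k\le(k+1)^{1-\alpha}$ follows by induction. Indeed, by convexity of $t^{-\alpha}$,
$$f_{k+1}\le k^{1-\alpha}+2(1-\alpha)(k+1)^{-\alpha}\le k^{1-\alpha}+(1-\alpha)\int_k^{k+2}t^{-\alpha}dt=(k+2)^{1-\alpha}.\qquad\#$$

The weights in this proof depend only on $j$ and $\alpha$. No subprogram has to be solved to find them.

### 3.3 A predictor-corrector method

The point of Theorem 1 need not be well centered. A shorter step keeps the iterates near the path and retains the logarithmic gain.

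**Algorithm 1**

INPUT: *An order $j\ge1$, a tolerance $\varepsilon\in(0,1)$, and $(x^0,s^0)\in\mathcal N(1/4)$.*

*Repeat until $x^Ts\le\varepsilon\,(x^0)^Ts^0$:*

1) *Compute the directions (4) for $l\le j$.*
2) *If $j<400$, take the step (P). Otherwise set $z=1-(j+1)^{-1/2}$ and replace $(x,s)$ by $(\hat x,\hat s)=\sum_{k=0}^jz^k(x^{[k]},s^{[k]})$.*
3) *Take the step (C).*

Each pass consists of one iteration of order $j$ and one of order one. It uses two factorizations and $j+1$ back solves.

**Theorem 2.** *Algorithm 1 stops after at most $\lceil15\sqrt n\,\ln(1/\varepsilon)/\ln(j+1)\rceil$ passes.*

**Proof:** Put $J=j+1$. We show that Step 2) leads into $\mathcal N(1/2)$ and multiplies the gap by at most $J^{-1/(15\sqrt n)}$. For $j<400$ this follows from (P), since $\ln J<6$. Now let $j\ge400$.

1. **Size of the coefficients.** The components of $u(\zeta)=X^{-1}x(\nu(\zeta))$ have positive real part and equal $1$ at $\zeta=0$. By the Schwarz lemma,
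$$\frac{1-|\zeta|}{1+|\zeta|}\le|u_i(\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|}.\tag{8}$$
With Lemma 1 this gives $\|\operatorname{Im}u(\zeta)\|\le2(1+\varrho)/(1-\varrho)$ on $|\zeta|=\varrho$. For $k\ge1$,
$$\varrho^kX^{-1}x^{[k]}=\frac1\pi\int_0^{2\pi}\operatorname{Im}u(\varrho\exp(\mathrm i\vartheta))\sin k\vartheta\,d\vartheta.$$
Choosing $\varrho=k/(k+1)$, we find $\|X^{-1}x^{[k]}\|\le\frac8\pi(1+\frac1k)^k(2k+1)\le21k$. The same holds for $s$.

2. **Truncation error.** Let $\nu=\nu(z)$, and write $\hat x=X(\nu)(e+\xi)$ and $\hat s=S(\nu)(e+\eta)$. By (8), $u_i(z)\ge1/(2\sqrt J)$. Also
$$\sum_{k\ge J}kz^k=z^J\Big(\frac J{1-z}+\frac z{(1-z)^2}\Big)\le2J^{3/2}\exp(-\sqrt J).$$
Hence $\|\xi\|,\|\eta\|\le84J^2\exp(-\sqrt J)\le0.03$. In particular $(\hat x,\hat s)$ is positive, and it is feasible by (7).

3. **Centrality and gap.** Since $w_i\le1.25\mu$,
$$\|\hat X\hat s-\nu w\|\le1.25\,\nu\mu\,(0.06+0.03^2)\le0.08\,\nu\mu.$$
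The new mean $\hat\mu=\hat x^T\hat s/n$ thus satisfies $|\hat\mu-\nu\mu|\le0.08\,\nu\mu/\sqrt n$, and
$$\|\hat X\hat s-\hat\mu e\|\le\|\hat X\hat s-\nu\mu e\|\le0.33\,\nu\mu<\hat\mu/2.$$
Finally, $\gamma\ge3/4$ implies $\nu\le J^{-\alpha/2}\le J^{-0.43/\sqrt n}$. Therefore $\hat\mu/\mu\le\nu\exp(0.08/\sqrt n)\le J^{-0.4/\sqrt n}$. #

## 4. A Matching Lower Bound

Let $n=2N\ge4$. We group the components into $N$ pairs and put
$$a_k=\frac{e_{2k-1}-e_{2k}}{\sqrt2},\qquad p_k=\frac{e_{2k-1}+e_{2k}}{\sqrt2},\qquad g_{k-1}=\frac{p_k+\dots+p_N}{\sqrt{N-k+1}}\qquad(1\le k\le N).$$
For $1\le k\le N-1$ let $\sigma_k=(N-k+1)^{-1/2}$ and $\bar\sigma_k=(1-\sigma_k^2)^{1/2}$. Then
$$g_{k-1}=\sigma_kp_k+\bar\sigma_kg_k,\qquad\text{and we define}\qquad h_k:=\bar\sigma_kp_k-\sigma_kg_k.\tag{9}$$
With $h_0:=-g_0=-e/\sqrt n$, the vectors $a_1,\dots,a_N,h_0,\dots,h_{N-1}$ form an orthonormal basis.

The program $P_n$ is (1) with
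$$A=[\,a_1-h_0,\ a_2-h_1,\ \dots,\ a_N-h_{N-1}\,]^T,\qquad b=Ae,\qquad c=e.$$
Its null space $W$ is spanned by the vectors $a_k+h_{k-1}$, and $AA^T=2I$. The pair $(e,e)$ lies on the central path. By (2), every feasible pair satisfies
$$x^Ts=e^Tx+e^Ts-n.\tag{10}$$

Exchanging the two components in every pair maps $a_k$ to $-a_k$ and fixes $h_k$. It therefore maps dual feasible vectors $s$ to primal feasible vectors.

On $P_n$, Definition 1 also covers infeasible-interior-point steps. If the first two conditions in (3) are replaced by the Newton equations for primal and dual feasibility, the solution is $(e-x+\Delta x,\ e-s+\Delta s)$. Here $(\Delta x,\Delta s)$ solves (3) for the residual $r-S(e-x)-X(e-s)$.

### 4.1 Basic properties

For $0\le k<N$ let $\mathcal A_k$ be the space of vectors whose components $2k+1,\dots,n$ are all equal. It is spanned by $a_1,\dots,a_k,h_0,\dots,h_k$. For $1\le k\le N$ let
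$$\mathcal V_k:=\mathcal A_{k-1}+\mathbb Ra_k=\operatorname{span}\{a_l,h_{l-1}\mid l\le k\}.$$
For larger indices both symbols denote $\mathbb R^n$. Then $\mathcal A_{k-1}\subset\mathcal V_k\subset\mathcal A_k$, and
$$\mathcal V_k=(\mathcal V_k\cap W)\oplus(\mathcal V_k\cap W^\perp),\tag{11}$$
$$u\in\mathcal A_{k-1},\ v\in\mathcal V_k\quad\Longrightarrow\quad Uv\in\mathcal V_k.\tag{12}$$
Relation (11) follows from the basis $a_l\pm h_{l-1}$. For (12), note that $\mathcal A_{k-1}$ is closed under products and that $Ua_k=u_na_k$.

By (11) and (12), the space $\mathcal V_k$ can be left only by multiplying two vectors that both involve $a_k$. This is why the degree must double.

**Lemma 2 (Doubling principle).** *If an iteration on $P_n$ starts with $\mathcal S\subset\mathcal A_k$, then $\mathcal D_j\subset\mathcal V_{k+\ell(j)}$ for all $j\ge1$.*

**Proof:** Put $E_0=\mathcal A_k$ and $E_d=\mathcal V_{k+\ell(d)}$ for $d\ge1$. These spaces increase with $d$, and $\mathcal D_0=[\mathcal S]\subset E_0$. It suffices to show that they have properties a) and b) of Definition 1.

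Property a) is clear for $d=d'=0$. Otherwise let $d\le d'$ and $L=\ell(d+d')\ge1$. Since $2d\le d+d'$, we have $\ell(d)\le L-1$. Thus $E_d\subset\mathcal A_{k+L-1}$ and $E_{d'}\subset\mathcal V_{k+L}$, and (12) applies.

For b), let $d\ge1$ and let $x,s\in\mathcal A_k$ be positive. By (12), the injective map $(\Delta x,\Delta s)\mapsto S\Delta x+X\Delta s$ sends $(E_d\cap W)\times(E_d\cap W^\perp)$ into $E_d$. By (11) both spaces have the same dimension, so the map is onto. #

**Lemma 3.** *If $(x,s)$ is feasible for $P_n$ and $x,s\in\mathcal A_K$ with $K<N$, then*
$$\frac{x^Ts}n\ \ge\ \prod_{k=1}^K\frac{1-\sigma_k}{1+\sigma_k}\ \ge\ \exp\Big(-\frac{8K}{\sqrt n}\Big).$$

**Proof:** Put $q_k=g_k^Tx$, $d_k=a_k^Tx$ and $\pi_k=p_k^Tx$. The equations $Ax=b$ read
$$q_0+d_1=\sqrt n,\qquad d_{k+1}=h_k^Tx\quad(1\le k<N).$$
From (9) we obtain
$$q_k=\frac{q_{k-1}-\sigma_k\pi_k}{\bar\sigma_k},\qquad d_{k+1}=\frac{\pi_k-\sigma_kq_{k-1}}{\bar\sigma_k}.$$
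The condition $x_{2k}\ge0$ says that $\pi_k\ge d_k$. With $\lambda_k=(1+\sigma_k)/\bar\sigma_k=\bar\sigma_k/(1-\sigma_k)$ it follows that
$$q_k-d_{k+1}=\lambda_k(q_{k-1}-\pi_k)\le\lambda_k(q_{k-1}-d_k),$$
$$q_k+d_{k+1}=\lambda_k^{-1}(q_{k-1}+\pi_k)\ge\lambda_k^{-1}(q_{k-1}+d_k).$$

Let $\Lambda=\lambda_1\cdots\lambda_K$. Since $x\in\mathcal A_K$ we have $d_{K+1}=0$, and hence
$$\Lambda^{-1}\sqrt n\le q_K\le\Lambda(q_0-d_1)=\Lambda(2q_0-\sqrt n).$$
Thus $e^Tx=\sqrt n\,q_0\ge\frac n2(1+\Lambda^{-2})$. Exchanging components within the pairs gives the same bound for $e^Ts$. By (10), $x^Ts\ge n\Lambda^{-2}$, which is the first inequality.

For $0\le\sigma\le1/\sqrt2$, convexity gives $\ln\frac{1+\sigma}{1-\sigma}\le2.5\,\sigma$. Moreover, $\sum_{k\le K}\sigma_k\le2(\sqrt N-\sqrt{N-K})\le2K/\sqrt N$. So $\ln\Lambda^2\le5K/\sqrt N\le8K/\sqrt n$. #

### 4.2 The number of iterations

We first state the main result and its consequences, and then give the proof.

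**Theorem 3.** *Let $n\ge4$ be even, and let $x^0,s^0$ be positive multiples of $e$. Suppose that iterations of orders $j_1,\dots,j_T$ on $P_n$ end with a pair $x,s\ge0$ such that $x^Ts\le\varepsilon n$. Put $K=\ell(j_1)+\dots+\ell(j_T)$.*

*a) If $(x,s)$ is feasible, then*
$$K\ge\min\Big\{\frac n2,\ \frac{\sqrt n}8\ln\frac1\varepsilon\Big\}.$$

*b) If $\varepsilon\le1/4$, and only $\|Ax-b\|\le\varepsilon$ and $\|A^Ty+s-c\|\le\varepsilon$ hold for some $y$, then*
$$K+1\ge\min\Big\{\frac n2,\ \frac{\sqrt n}8\ln\frac1{4\varepsilon}\Big\}.$$

**Corollary 1.** *Let $n\ge4$ be even.*

*a) For $1\le j<2^{n/2-1}$, the supremum of $1-t_j$ over all programs with $n$ variables and all points on their central paths lies between $(j+1)^{-16/\sqrt n}$ and $(j+1)^{-1/\sqrt n}$.*

*b) Let $j\ge1$ and $\exp(-4\sqrt n)\le\varepsilon<1$. Consider methods of order $j$ that start in $\mathcal N(1/4)$ and return a feasible pair whose gap is reduced by the factor $\varepsilon$. Their best worst-case number of iterations is $\Theta(1+\sqrt n\ln(1/\varepsilon)/\ln(j+1))$, with absolute constants.*

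*c) For the same $\varepsilon$, Algorithm 2 of [7] with $\bar j$ directions per iteration, started at $x=s=e$ on $P_n$, needs at least $\sqrt n\ln(1/\varepsilon)/(8\bar j)$ iterations to reduce the gap by the factor $\varepsilon$.*

**Proof of Theorem 3:** Initially $\mathcal S\subset\mathcal A_0$. By Lemma 2, an iteration of order $j$ that starts with $\mathcal S\subset\mathcal A_k$ ends with $[\mathcal D_j]\subset\mathcal A_{k+\ell(j)}$. Hence $x,s\in\mathcal A_K$. Either $K\ge N$ or Lemma 3 applies, which proves a).

For b), let $x'$ and $s'$ be the orthogonal projections of $x$ and $s$ onto $e+W$ and $e+W^\perp$. They lie in $\mathcal V_{K+1}$ by (11), and $\|x-x'\|,\|s-s'\|\le\varepsilon$. The vectors $\tilde x=x'+\varepsilon e$ and $\tilde s=s'+\varepsilon e$ satisfy
$$x\le\tilde x\le x+2\varepsilon e,\qquad s\le\tilde s\le s+2\varepsilon e.$$
The pair $(\tilde x,\tilde s)/(1+\varepsilon)$ is therefore feasible, with both vectors in $\mathcal A_{K+1}$. If $G$ denotes its gap, then (10) gives
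$$(1+\varepsilon)^2G\le x^Ts+2\varepsilon(e^T\tilde x+e^T\tilde s)\le\varepsilon n+2\varepsilon(1+\varepsilon)(n+G).$$
Thus $G\le\varepsilon n(3+2\varepsilon)/(1-\varepsilon^2)\le4\varepsilon n$, and Lemma 3 applies as before. #

**Proof of Corollary 1:** In a) we have $\ell(j)<N$. The lower bound follows from Lemmas 2 and 3 with $\ell(j)\le2\ln(j+1)$, and the upper bound is Theorem 1. Part b) combines Theorems 2 and 3. For c), regard each back solve as an iteration of order one. #

### 4.3 The dimension of the subprogram

Recall that $n+1$ independent directions solve (1). On $P_n$ the derivatives do not solve it for any $j<2^{n/2-1}$. By Lemma 2 their span stops growing for long stretches and resumes later, which cannot happen for a Krylov space. The next proposition shows that the exponential order is the correct one. It also shows that linear independence does not remove the logarithmic barrier.

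**Proposition 1.**

*a) If $j\ge2^n$, then $t_j=1$ for every program and every strictly feasible pair.*

*b) For even $n$ and $2\le j\le n/4$ there is a program with $n$ variables and feasible pair $(e,e)$ at which $r^{(1)},\dots,r^{(j)}$ are linearly independent and $1-t_j\ge(j+1)^{-23/\sqrt n}$.*

**Proof:** a) We regard the path as part of an algebraic curve, as in [3]. Let $\Phi$ be an affine function that vanishes on all pairs $(x+\Delta x(\rho),s+\Delta s(\rho))$. Then $\Phi(x(\nu),s(\nu))$ vanishes at $\nu=1$ to order at least $j+1$. Suppose that it is not identically zero.

Consider the equations $Uv=\nu w$ and $\Phi(u,v)=0$ in the $(n+1)$-dimensional space $\mathbb C\times(x+W_{\mathbb C})\times(s+W^\perp_{\mathbb C})$. By Step 3 in the proof of Lemma 1, the point $(1,x,s)$ is an isolated solution of multiplicity at least $j+1$. Bézout's theorem bounds this multiplicity by $2^n$, a contradiction. So the whole path lies in the search space, and $t_j\ge1-\nu$ for all $\nu>0$.

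b) Take the direct sum of $P_{n'}$, where $n'=n-2(j-1)\ge n/2+2$, and $j-1$ programs of the form
$$\min\{x_1+x_2\mid x_1+ax_2=1+a,\ x\ge0\},\qquad a\ne0.$$
Weights that are feasible for (5) are also feasible for the block $P_{n'}$, and $j<2^{n'/2-1}$. This gives $1-t_j\ge(j+1)^{-16/\sqrt{n'}}\ge(j+1)^{-23/\sqrt n}$.

It remains to choose the parameters $a$. In a small block the path has the form $x=(1+au,\,1-u)$, $s=(1+v,\,1+av)$. Put $z=uv=\sum_{l\ge2}z_l(a)t^l$. For $l\ge2$ the block of $r^{(l)}$ is $z_l(a)(-a,a)^T$. Eliminating $u$ and $v$ from $x_1s_1=x_2s_2=1-t$ gives
$$(1+a^2)^2z=(a^2-1)(t^2-a^2z^2)+4a^2tz.$$
Hence $z_l(a)=Q_l(a^2)/(1+a^2)^{2l-2}$ with polynomials $Q_l$.

At $a^2=-1$ the series $Z=\sum_lQ_l(-1)T^l$ satisfies $Z=-2(T+Z)^2$. So $Q_l(-1)$ is $(-2)^{l-1}$ times a Catalan number, and it is nonzero. The functions $z_2,\dots,z_j$ thus have poles of different orders and are linearly independent.

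We may therefore choose $j-1$ nonzero real values of $a$ for which the matrix of the values $z_l(a)$ is nonsingular. Then $r^{(2)},\dots,r^{(j)}$ are independent. They are also orthogonal to $r^{(1)}=-e$. #

### 4.4 Stagnation of the safeguarded corrector

The residuals in Algorithm 2 of [7] are not derivatives. They are computed from the solution of the previous subprogram. We show that Theorem 1 has no analogue for them.

At a feasible pair $x=s=e$ the inner loop of that algorithm reads as follows. It starts with $r^{(1)}=-(1-\beta)e$, where $0<\beta<1/(2n)$. Given $r^{(1)},\dots,r^{(k)}$, let $(\Delta x(\rho),\Delta s(\rho))$ solve (3) for $r(\rho)=\sum_l\rho_lr^{(l)}$. The loop maximizes $t$ subject to
$$e+\Delta x(\rho)\ge0,\quad e+\Delta s(\rho)\ge0,\quad e^Tr(\rho)\le-tn,\quad\rho\ge0,\quad t\le e^T\rho\le1.\tag{13}$$
The remaining constraint (33) of [7] is implied by these for $t\ge0$.

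With $(u,v)=(\Delta x(\rho),\Delta s(\rho))/e^T\rho$ for an optimal $\rho$, and a centering parameter $\sigma$, the next residual is
$$r_i^{(k+1)}=\max\{\sigma-1-u_iv_i,\ \underline r_i\},\qquad\underline r_i=\begin{cases}r_i^{(k)}-2(1+u_i)&\text{if }u_i<-1,\\ r_i^{(k)}-2(1+v_i)&\text{if }v_i<-1,\\-2&\text{otherwise.}\end{cases}\tag{14}$$

**Proposition 2.** *For every $n\ge16$ there is a program with two equality constraints and feasible pair $(e,e)$ at which all subprograms (13), for $k=1,2,\dots$, have the same optimal step and the same optimal value $t^*=2/(1+\sqrt{n/8})$.*

**Proof:** Let $\zeta=\sqrt{n/8}>1$, $\kappa=8/n$ and $\omega=\sqrt{2(1-\kappa)}>1-\kappa$. Define
$$z=\zeta(e_1+\dots+e_4-e_5-\dots-e_8),\qquad d=e_1+\dots+e_8-\kappa e,\qquad f=\omega(e_1-e_2+e_5-e_6).$$
The vectors $e,z,d,f$ are mutually orthogonal, with $\|z\|=\|e\|$ and $\|f\|=\|d\|$. Let $A=[\,e-z,\ d-f\,]^T$, $b=Ae$ and $c=e$. For $r=-\tau e+\eta d$ the solution of (3) is
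$$2\Delta x=-\tau(e+z)+\eta(d+f),\qquad2\Delta s=-\tau(e-z)+\eta(d-f).$$
The first two components of $e+\Delta x\ge0$ read
$$\tau(1+\zeta)\le2+\eta(1-\kappa\pm\omega).$$
The two coefficients of $\eta$ have opposite signs. Hence $\tau\le t^*$, with equality only for $\eta=0$.

Assume inductively that $r^{(1)},\dots,r^{(k)}\in\operatorname{span}\{e,d\}$. The constraints (13) imply $t\le\tau\le t^*$. The value $t^*$ is attained for $\rho=(t^*/(1-\beta),0,\dots,0)$. Every optimal solution therefore has $r(\rho)=-t^*e$.

It follows that the unordered pair $\{u_i,v_i\}$ is the same for all $i\le8$, and that one of its members is positive. For $i>8$ all $u_i$ and $v_i$ are equal. By (14), $r^{(k+1)}$ is constant on both index sets, so it lies in $\operatorname{span}\{e,d\}$. #

On the same program the derivatives give $t_j\ge1-(j+1)^{-1/\sqrt n}$ by Theorem 1.

### 4.5 Concluding Remarks

For $\ln j=o(n)$ and $j,n\to\infty$, the proofs place the worst-case value of $-\sqrt n\,\ln(1-t_j)/\ln j$ on the central path between $4/\pi$ and $2\sqrt2/\ln2$, up to lower-order terms. We do not know the exact constant.

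The program $P_n$ relies on exact equalities between components. The lower bound says nothing about residuals that distinguish identical components, such as random ones, or about the behavior on perturbed data. Proposition 2 concerns a single iteration. It remains open whether the correctors of [7] can stagnate throughout a run, so that the factor $1/\bar j$ in Corollary 1c) could be removed.
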